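# A Log-Squared Lower Bound, Attained by Discrete SPSA, for Noisy Grid Optimization Under an Inner Product Margin

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Consider locating the minimizer of a loss function on the grid $\{0,\dots,N\}^p$ from noisy measurements. Suppose that the inner product condition of Wang and Spall holds with a quadratic margin $\mu$, and that the measured differences have second moment at most $b$. We show that projected discrete simultaneous perturbation stochastic approximation (DSPSA), with a gain tuned to $\mu$ and $p$, finds the exact minimizer with probability 3/4 from $O(b\mu^{-2}\log^2p)$ measurements. The existing analysis has $p$ in place of $\log^2p$. We then prove a matching lower bound for every adaptive method, even on strongly convex losses with condition number at most 11. The matching bound uses Gaussian noise and requires $N\ge2$ and $b\ge512\mu^2N^2p$; the assumptions themselves force $b\ge\mu^2N^2p/2$.**

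*Keywords*— **Stochastic optimization; discrete optimization; SPSA; minimax lower bound; noisy data.**

## I. Introduction

Many allocation and design problems have a large number of integer variables and a loss that can be observed only through simulation. The main cost of solving such a problem is the number of loss measurements. This paper determines the order of that cost under a quantitative form of the condition that underlies discrete SPSA.

Several approaches to such problems have been analyzed. Spall [10] developed SPSA for continuous variables, and Hill et al. [6] studied a discrete version. Wang and Spall [14] introduced the middle point algorithm DSPSA and proved almost sure convergence when its mean gradient satisfies an inner product condition. They left open the rate of convergence, the use of other perturbations, and the comparison with other methods for noisy losses. Their later work [13], [15] bounds the mean squared error in terms of a margin $\mu$ and a second moment $b$. Through Markov's inequality, that approach guarantees correct selection after order $pb/\mu^2$ measurements, which is the best guarantee for DSPSA known to us. Zhang et al. [17], [18] bound simulation costs for the different class of $L^\natural$-convex losses. Cheng et al. [3] treat integer problems in which each sample reveals an entire random function.

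Our aim is to find how far the guarantee $pb/\mu^2$ can be improved by any method. We work on $\{0,\dots,N\}^p$ and impose the margin at every point of every unit hypercube, as [14] does with the inner product condition.

We show that the factor $p$ can be replaced by $\log^2p$, and that projected DSPSA achieves this, at a fixed error probability, with a gain of the usual form. We also show that no smaller order is possible when $N\ge2$ and $b\ge512\mu^2N^2p$. In this range, other perturbations, other gains and random search can improve the worst case by at most a constant factor. For binary variables one logarithm suffices, so the second appears as soon as each variable has three values.

Several of our tools have precedents. Restarted mirror descent gives logarithmic dependence on dimension for sparse or $\ell_1$-sharp convex problems [4], [8]; here the ordinary Euclidean update is kept. Subtracting a filtered noise sequence is a device from the analysis of Q-learning [11], [12]. Relative entropy arguments are standard for noisy function values [7], as are hard functions whose parts must be discovered in order [1], [16]. Our additions are a potential that charges noise only to coordinates away from their optimal values, and a chain of sparse hidden sets that respects the inner product condition.

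Section II states the conditions, treats the binary case and describes the algorithm. Section III proves the upper bound. Section IV proves the lower bound and finds the dependence on the error probability. Section V concludes.

## II. Problem Formulation

Let $p\ge2$, $\Theta=\{0,\dots,N\}^p$ and $H=[0,N]^p$. A measurement of $L:\Theta\to\mathbb R$ is $y=L+\varepsilon$. The norm $\|\cdot\|$ is Euclidean. The letters $c,C$ denote positive absolute constants that may change from line to line.

A *cube* is a closed unit hypercube with vertices in $\Theta$. Let $m$ be its middle point, and let $\Delta$ have independent uniform $\pm1$ components. The mean gradient of [14] is

$$\bar g(m)=E\{[L(m+\Delta/2)-L(m-\Delta/2)]\Delta\}.$$

Equivalently, $\bar g_i(m)=E\,\partial_iL(m+\Delta/2)$, where $\partial_iL(x)$ is the increment of $L$ along the edge of the cube through $x$ in direction $i$. We use the following conditions.

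(i) $L$ has a unique minimizer $\theta^*$, and $\bar g(m)^T(\theta-\theta^*)\ge\mu\|\theta-\theta^*\|^2$ for every cube and every $\theta$ in it, where $\mu>0$.

(ii) $E[L(m+\Delta/2)-L(m-\Delta/2)]^2\le b/2$ for every cube.

(iii) For each pair of measurements at $m\pm\Delta/2$, the noise difference has mean zero and variance at most $b/2$, conditionally on the past and $\Delta$.

Condition (i) is condition (v) of [14, Theorem 1] with a margin. Put $Y=y(m+\Delta/2)-y(m-\Delta/2)$. Given the past, $Y\Delta$ has mean $\bar g(m)$ and $EY^2\le b$.

Bessel's inequality gives $\|\bar g(m)\|^2\le b/2$. Some corner of $H$ is at distance at least $\max(1,N/2)\sqrt p$ from $\theta^*$, so (i) forces

$$b\ge\mu^2p\max(2,N^2/2).\tag{1}$$

Thus $b/\mu^2$ is itself at least linear in $p$. The question is the size of the factor that multiplies it.

A concave function on a cube attains its minimum at a vertex, so (i) needs checking only at vertices. At a vertex $v$ we have $\|v-\theta^*\|^2\ge\|v-\theta^*\|_1$. Concavity therefore also gives

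$$\bar g(m)^Tu\ge\mu\max(\|u\|_1,\|u\|^2)\quad\text{whenever }\theta^*+u\text{ is in the cube.}\tag{2}$$

We use Freedman's inequality [5] in the following form. If a martingale $S_k$ starts at zero, has increments bounded in absolute value by $R$, and has conditional variances summing to at most $V$, then

$$P\{\max_k|S_k|\ge t\}\le2\exp\{-t^2/(2V+2Rt)\}.\tag{3}$$

### A. Motivation: Binary Case

Dividing $y$ by $\mu$ reduces any problem to $\mu=1$, with $b$ replaced by $b/\mu^2$. In this normalization define the truncated estimate

$$\tilde g=Y\,1\{|Y|\le8b\}\,\Delta.\tag{4}$$

Each component of its conditional mean is within $1/8$ of the corresponding component of $\bar g(m)$.

If $N=1$, there is only one cube. Applying (i) to the neighbors of $\theta^*$ shows that $|\bar g_i|\ge1$ and that the sign of $\bar g_i$ determines $\theta_i^*$. By (3), the average of $n$ estimates (4) has some wrong sign with probability at most $2p\,e^{-n/(72b)}$. In the original units, $O(b\mu^{-2}\log(p/\delta))$ measurements therefore give error probability $\delta$.

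For $N\ge2$, an individual component of $\bar g$ may have the wrong sign, provided the others compensate in (i). Correcting one group of coordinates can then expose a smaller group. The lower bound arranges for this to happen order $\log p$ times.

### B. Projected DSPSA Algorithm

Step 0: Choose any $\hat\theta_0\in H$.

Step 1: Let $m_k$ have components $\min(\lfloor\hat\theta_{ki}\rfloor,N-1)+1/2$.

Step 2: Draw a new $\Delta_k$ and measure $Y_k=y(m_k+\Delta_k/2)-y(m_k-\Delta_k/2)$.

Step 3: Let $\hat\theta_{k+1}$ be the projection of $\hat\theta_k-a_kY_k\Delta_k$ onto $H$, and return to Step 1.

After $n$ iterations the output is a nearest grid point $[\hat\theta_n]$.

## III. Convergence Properties

We bound the probability of a squared error of at least $s$. The case $s=1$ concerns exact identification.

**Theorem 1.** Assume (i)–(iii). Let $1\le s\le p$, $\ell\ge16\log(ep/s)$ and $a_k=\ell/[\mu(k+\ell)]$. Then for all $n\ge1$,

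$$P\{\|[\hat\theta_n]-\theta^*\|^2\ge s\}\le\frac{Cb\ell^2}{\mu^2n}.$$

*Proof.* Take $\mu=1$ and put $\rho=b\ell^2/n$. We may assume that $\rho$ is below a small absolute constant, since otherwise the claim is trivial. By (1), $b\ge p$, and so $n\ge16\ell$.

Let $n_0=\lceil n/2\rceil$ and $a=a_{n_0}\le2\ell/n$. For $n_0\le k\le n$,

$$\frac a2\le a_k\le a,\qquad(n-n_0)a\le\ell,\qquad\sum_{j=n_0}^{n-1}a_j\ge\frac\ell4,\qquad ab\le\frac{2\rho}\ell.\tag{5}$$

Write $x_k=\hat\theta_k-\theta^*$, $g_k=\bar g(m_k)$ and $\xi_k=Y_k\Delta_k-g_k$. Let $E_k$ denote expectation given the past before iteration $k$.

*Initial estimate.* Projection does not increase the error, so

$$E\|x_{k+1}\|^2\le(1-a_k)E\|x_k\|^2+a_k^2pb.$$

Since $a_0=1$ and $a_k-a_{k+1}\le a_k^2/2$, induction gives

$$E\|x_k\|^2\le2pb\,a_k\qquad(k\ge1).\tag{6}$$

*Filtered noise.* Put $\eta=1/16$ and define

$$z_{n_0}=0,\qquad z_{k+1}=(1-a_k)z_k-a_k\xi_k.$$

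Call coordinate $i$ *marked* at time $k$ if $|z_{ji}|>\eta$ for some $n_0\le j\le k$. Let $D_k$ count the marked coordinates. We first show that there are few of them.

Let $\tau=8b/\eta$ and $U_k=|Y_k|1\{|Y_k|>\tau\}$, so that $E_kU_k\le\eta/8$. Let $\xi_k'$ be $Y_k1\{|Y_k|\le\tau\}\Delta_k$ minus its conditional mean. For every $i$,

$$|\xi_{ki}-\xi'_{ki}|\le U_k+E_kU_k\le(U_k-E_kU_k)+\eta/4.\tag{7}$$

Thus one scalar martingale, $M_k=\sum_{j=n_0}^{k-1}a_j(U_j-E_jU_j)$, controls the large values in all coordinates. Let $\mathcal A_k$ be the event that $|M_j|\le\eta/8$ for $n_0\le j\le k$. The martingale maximal inequality and (5) give

$$P(\mathcal A_n^c)\le Cb(n-n_0)a^2\le C\rho.\tag{8}$$

On $\mathcal A_{k+1}$ we also have $a_k|Y_k|\le a\tau+\eta/4+\eta/8\le1$.

Divide $\{n_0,\dots,n-1\}$ into at most $\ell+1$ consecutive intervals of length $\lceil1/a\rceil$, the last possibly shorter. Call $i$ *bad* if, in some interval, an initial partial sum of $a_j\xi'_{ji}$ exceeds $\eta/12$ in absolute value. Apply (3) with $R=2a\tau$ and $V=2ab$. For small $\rho$, the probability that $i$ is bad is at most

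$$2(\ell+1)e^{-c/(ab)}\le2(\ell+1)e^{-c\ell/(2\rho)}\le\rho e^{-\ell}.$$

The number $D$ of bad coordinates therefore satisfies $ED\le\rho s$.

Suppose that $i$ is not bad and that $\mathcal A_k$ holds. In any sum of consecutive terms $a_j\xi'_{ji}$, the incomplete intervals at the ends contribute at most $\eta/4$. Each full interval contributes at most $\eta/12$ and has total gain at least $1/2$. Together with (7), this gives

$$\Big|\sum_{j=t}^{k-1}a_j\xi_{ji}\Big|\le\frac\eta2\Big(1+\sum_{j=t}^{k-1}a_j\Big)\qquad(n_0\le t<k).$$

Now $z_k=-\sum_{j=n_0}^{k-1}\beta_ja_j\xi_j$, where $\beta_j=\prod_{l=j+1}^{k-1}(1-a_l)$ increases to 1 and $\sum_j\beta_ja_j\le1$. Summation by parts yields $|z_{ki}|\le(\eta/2)(1+\sum_j\beta_ja_j)\le\eta$. The same argument applies at earlier times, so

$$D_k\le D\quad\text{on }\mathcal A_k.\tag{9}$$

*The potential.* Let $\psi(t)=2(|t|-\eta)_+^2$. Define $V_k=\sum_i\phi_{ki}$, where

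$$\phi_{ki}=\begin{cases}\min\{x_{ki}^2+\eta^2,\ \psi(x_{ki}-z_{ki})\},&i\text{ unmarked},\\x_{ki}^2+\eta^2,&i\text{ marked}.\end{cases}$$

Call $i$ *near* if it is unmarked and the second expression attains the minimum. Otherwise call it *far*. Fix $k$ and suppress it in $x,z,g,\phi$. Set

$$u_i=\tfrac12\psi'(x_i-z_i)\ \text{ for near }i,\qquad u_i=x_i\ \text{ for far }i.$$

For unmarked $i$, the number $d_i=(|x_i-z_i|-\eta)_+$ satisfies $|x_i|-2\eta\le d_i\le|x_i|$. If $|x_i|\ge1/2$, then $2d_i^2\ge9x_i^2/8>x_i^2+\eta^2$. Hence a near coordinate has $|x_i|<1/2$ and $|u_i|=2d_i<1$. Moreover, $u_i$ is either zero or has the sign of $x_i\ne0$. It follows that $\theta^*+u$ lies in the current cube, and (2) gives

$$2g^Tu\ge\|u\|_1+\|u\|^2.\tag{10}$$

For near $i$, $u_i^2=2\phi_i$. For far unmarked $i$, $\phi_i<2d_i^2\le2u_i^2$. For marked $i$, $u_i^2=\phi_i-\eta^2$. Consequently,

$$\|u\|^2\ge V_k/2-D_k,\qquad\#\{i\text{ far}\}\le V_k/\eta^2.\tag{11}$$

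*One iteration.* Let $\tilde x=x-a_kY_k\Delta_k$. Projection places $x_{k+1,i}$ between $0$ and $\tilde x_i$. For far $i$, put $\tilde\phi_i=\tilde x_i^2+\eta^2$. Then $\phi_{k+1,i}\le\tilde\phi_i$ and

$$E_k\tilde\phi_i\le\phi_i-2a_ku_ig_i+a_k^2b.$$

For near $i$, the noise cancels in $\tilde x_i-z_{k+1,i}=x_i-z_i-a_k(g_i-z_i)$. Since $\psi'$ is 4-Lipschitz,

$$0\le\psi(\tilde x_i-z_{k+1,i})\le\tilde\phi_i:=\phi_i-2a_ku_i(g_i-z_i)+2a_k^2(g_i-z_i)^2.$$

If $i$ remains unmarked, the function $t\mapsto\psi(t-z_{k+1,i})$ is convex, nonnegative and zero at $t=0$. Projection cannot increase it, so $\phi_{k+1,i}\le\tilde\phi_i$. If $i$ becomes marked, then on $\mathcal A_{k+1}$ we have $\phi_{k+1,i}\le(3/2)^2+\eta^2\le3$.

With $\tilde V=\sum_i\tilde\phi_i\ge0$, we conclude that

$$V_{k+1}1_{\mathcal A_{k+1}}\le\tilde V1_{\mathcal A_k}+3(D_{k+1}-D_k)1_{\mathcal A_{k+1}}.\tag{12}$$

Using (10), (11), $\|g\|^2\le b$, $p\le b$ and $ab\le\eta^2/4$, we obtain

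$$\begin{aligned}E_k\tilde V&\le V_k-2a_kg^Tu+2a_k\eta\|u\|_1+a_k^2bV_k/\eta^2+8a_k^2b\\&\le(1-a_k/4)V_k+a_k(D_k+8ab).\end{aligned}\tag{13}$$

*Final estimate.* By (9), the last terms of (12) sum over $k$ to at most $3D$. Also $V_{n_0}\le2\|x_{n_0}\|^2$. Iterating (12) and (13), and using (5), (6) and (9), gives

$$E[V_n1_{\mathcal A_n}]\le4pab\,e^{-\ell/16}+4(ED+8ab)+3ED\le C\rho s.$$

Near coordinates round to their optimal values. Any other coordinate has error at most $2|x_{ni}|$ after rounding. Thus $\|[\hat\theta_n]-\theta^*\|^2\le4V_n$. Markov's inequality and (8) complete the proof. Q.E.D.

*Comment 1:* The gain has the form $a/(k+1+A)^\alpha$ used in [14], with $\alpha=1$. It does not depend on $b$, $N$ or $n$.

*Comment 2:* Inequality (6) holds for every $\ell\ge2$ and is a bound of the type in [13], [15]. It uses the margin only at the current iterate. The improvement comes from (10), which uses the margin at another point of the same cube. This is possible because the mean gradient of DSPSA is constant on each cube.

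## IV. Comparison with All Adaptive Methods

An adaptive method may randomize and may choose each measurement point from all earlier data. The next theorem even allows measurements at noninteger points.

**Theorem 2.** Let $N\ge2$, let $1\le s\le p$ be an integer, and let $\mu,\sigma>0$. There is a finite family of losses on $H$ with the following properties.

(a) Each is $2\mu$-strongly convex, has a $22\mu$-Lipschitz gradient, and is minimized over $H$ at a grid point.

(b) Each satisfies (i), and satisfies (ii) whenever $b\ge512\mu^2N^2p$.

(c) Suppose an adaptive method takes $n$ measurements in $H$, with independent Gaussian noise of mean zero and variance $\sigma^2$, and returns $\hat\theta\in\Theta$. Then for some loss in the family,

$$P\{\|\hat\theta-\theta^*\|^2<s\}\le C\Big(\frac sp\Big)^c\exp\Big(\frac{C\mu^2n}{\sigma^2\log(ep/s)}\Big).$$

*Proof.* We may assume that $p/s$ exceeds a large absolute constant. Otherwise (c) is trivial, and the single loss $2\mu\|x\|^2$ suffices.

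*Construction.* Fix a nondecreasing $C^2$ function $w:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Put

$$\gamma(t)=1-w(8t-5),\qquad r(t)=25-(5-2t)_+^2.$$

Thus $\gamma=1$ for $t\le3/4$ and $\gamma=0$ for $t\ge7/8$. On $[0,\infty)$ we have $0\le r\le25$, and the values of $r$ at $0,1,2,3$ are $0,16,24,25$.

Let $Q\ge\max(49,25\|\gamma'\|_\infty)$ be a sufficiently large absolute integer. Define

$$K=\lfloor\tfrac12\sqrt{p/s}\rfloor,\qquad J=\lfloor\log_Q\sqrt{p/s}\rfloor,\qquad s_j=sQ^{J+1-j}\quad(1\le j\le J).$$

Since $K\sum_js_j\le p$, we can form $J$ disjoint *levels* of coordinates, with level $j$ made of $s_j$ blocks of size $K$. Any remaining coordinates belong to no level.

A member of the family is specified by one *hidden* coordinate $I_B$ in each block $B$. Let $S_j$ be the set of hidden coordinates of level $j$, and $T_j$ the rest of that level. Define

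$$W_j(x)=\sum_{i\in S_j}(1-w(x_i))+\sum_{i\in T_j}w(x_i),\qquad G_j=\gamma(W_j/s_j),\qquad R_j(x)=\sum_{i\in S_j}r(x_i),$$

with $G_0=1$ and $R_{J+1}=0$. The loss is $L=2\mu f$, where

$$f(x)=\|x\|^2-\sum_{j=1}^JG_{j-1}(x)R_j(x).$$

The reward $R_j$ thus affects the loss only where part of level $j-1$ has been guessed correctly. Let $\theta^*$ equal 2 on hidden coordinates and 0 elsewhere. By the choice of $Q$,

$$R_{j+1}(x)\,|\gamma(W/s_j)-\gamma(W'/s_j)|\le|W-W'|\quad\text{for all real }W,W'.\tag{14}$$

*Proof of (a).* A nonnegative $C^2$ function $h$ on $\mathbb R$ satisfies $h'^2\le2\|h''\|_\infty h$. Applying this to $w$ and $1-w$ gives $\|\nabla W_j\|^2\le CW_j$. Also $\nabla^2W_j$ is diagonal with bounded entries. The derivatives of $G_j$ vanish unless $W_j\le s_j$, so

$$\|\nabla G_j\|\le C/\sqrt{s_j},\qquad\|\nabla^2G_j\|\le C/s_j.$$

Furthermore, $R_j\le25s_j$ and $\|\nabla R_j\|\le20\sqrt{s_j}$.

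The function $f$ is $C^1$, and it is $C^2$ off the hyperplanes $x_i=5/2$. There its Hessian is the sum of two matrices. The first, $2I-\sum_jG_{j-1}\nabla^2R_j$, is diagonal with entries in $[2,10]$. The second is block tridiagonal with respect to the levels. Its blocks are $-R_{j+1}\nabla^2G_j$, $-\nabla G_j\nabla R_{j+1}^T$ and their transposes, so its norm is at most $C/\sqrt Q\le1$.

The Hessian therefore lies between $I$ and $11I$. Near $\theta^*$ all $G_j$ equal 1, and $r'(2)=4$. Hence $\nabla f(\theta^*)=0$, which proves (a).

*Proof of (b).* Fix a cube and a vertex $v$, and let $X$ be a uniformly random vertex. If $i$ is in level $j$ and the $i$th side of the cube is $[t,t+1]$, then

$$\partial_if=2t+1-1\{i\in S_j\}\,G_{j-1}\,[r(t+1)-r(t)]-R_{j+1}\,\partial_iG_j.\tag{15}$$

For a coordinate in no level, $\partial_if=2t+1$.

The last term of (15), including its minus sign, vanishes unless $t=1$. In that case it is nonnegative for $i\in T_j$ and nonpositive for $i\in S_j$. Its product with $v_i-\theta_i^*$ is therefore always nonnegative.

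Let $h_i$ be the mean of the other terms at $X$. If $i$ is not hidden, then $h_iv_i=(2t+1)v_i\ge v_i^2$. If $i\in S_j$ and $\bar G=EG_{j-1}(X)$, then

$$h_i=1-16\bar G\ \ (t=0),\qquad h_i=3-8\bar G\ \ (t=1),\qquad h_i\ge2t\ \ (t\ge2).$$

In each case,

$$h_i(v_i-2)\ge(v_i-2)^2-6\cdot1\{\bar G<1/2\}.\tag{16}$$

Let $d_j$ count the coordinates of level $j$ at which $v$ differs from $\theta^*$. These contribute at most $d_j$ to $W_j(X)$. The other coordinates contribute a binomial variable with success probability $1/2$ and at most $s_j$ trials. If $d_j\le s_j/4$, then $W_j(X)\le3s_j/4$ with probability at least $1/2$, and so $EG_j(X)\ge1/2$.

If $d_j\le s_j/4$ for all $j$, nothing is subtracted in (16). Otherwise let $j$ be the first level with $d_j>s_j/4$. The total subtracted is at most

$$6\sum_{l>j}s_l\le s_j/8\le\|v-\theta^*\|^2/2.$$

Summing over coordinates and multiplying by $2\mu$ proves (i) at every vertex, and hence everywhere.

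By (14) and (15), $|\partial_if|\le\max(2N-1,15)+1\le8N$. The Poincaré inequality on the discrete cube now gives

$$E[L(m+\Delta/2)-L(m-\Delta/2)]^2\le4\operatorname{Var}L(X)\le\sum_iE(\partial_iL(X))^2\le256\mu^2N^2p.$$

*Proof of (c).* Choose the hidden coordinates independently and uniformly. It suffices to bound the average success probability of a deterministic method. Let $X_1,\dots,X_n$ be its measurement points, and put $X_{n+1}=\hat\theta$.

Say that $x$ *selects* $i$ in block $B$ if

$$w(x_i)>\sum_{l\in B\setminus\{i\}}w(x_l).$$

A point selects at most one coordinate per block. Let $Z_j(x)$ be the fraction of blocks of level $j$ in which $x$ selects the hidden coordinate, and put $Z_0=1$. Every other block of that level contributes at least 1 to $W_j$. Therefore

$$W_j(x)\le15s_j/16\quad\text{implies}\quad Z_j(x)\ge1/16.\tag{17}$$

Write $q_j(t)=EZ_j(X_t)$. Fix a block $B$ of level $j$, and use primes for the quantities obtained by moving $I_B$ to the first coordinate of $B$. Then $|R_j-R_j'|\le25$, $|W_j-W_j'|\le2$, and

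$$f'-f=G_{j-1}(R_j-R_j')+(G_j-G_j')R_{j+1}.$$

The first term is at most 25 in absolute value and vanishes unless $Z_{j-1}\ge1/16$. By (14), the second is at most 2 in absolute value. It vanishes unless $W_j<7s_j/8+2\le15s_j/16$. Hence (17) gives

$$(L(x)-L'(x))^2\le C\mu^2[Z_{j-1}(x)+Z_j(x)]\qquad(x\in H).\tag{18}$$

Let $P$ be the joint law of the hidden coordinates and the first $t-1$ measurements. Let $P'$ be the corresponding law when the measurements come from $L'$. The chain rule for relative entropy and (18) give

$$\mathrm{KL}(P\|P')=\sum_{k<t}\frac{E(L(X_k)-L'(X_k))^2}{2\sigma^2}\le\frac{C\mu^2}{\sigma^2}\sum_{k<t}[q_{j-1}(k)+q_j(k)].$$

Let $A$ be the event that $X_t$ selects $I_B$. Under $P'$ the point $X_t$ is independent of $I_B$, so $P'(A)\le1/K$. Apply the entropy inequality $E_Ph\le\mathrm{KL}(P\|P')+\log E_{P'}e^h$ with $h=\frac12(\log K)1_A$. Since $\log K\ge2$,

$$P(A)\le K^{-1/2}+2\,\mathrm{KL}(P\|P')/\log K.$$

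Averaging over the blocks of level $j$ yields

$$q_j(t)\le K^{-1/2}+\kappa\sum_{k<t}[q_{j-1}(k)+q_j(k)],\qquad\kappa=\frac{C\mu^2}{\sigma^2\log K}.\tag{19}$$

We claim that

$$q_j(t)\le(K^{-1/2}+2^{-j})(1+3\kappa)^{t-1}\qquad(0\le j\le J).$$

This holds for $j=0$. For $j\ge1$, if the claim holds at all times before $t$, then the last term of (19) is at most $(K^{-1/2}+2^{-j})[(1+3\kappa)^{t-1}-1]$. The claim follows by induction on $t$.

Finally, if $\|\hat\theta-\theta^*\|^2<s$, then fewer than $s$ coordinates are wrong, and $Z_J(\hat\theta)\ge1-s/s_J\ge1/2$. The average success probability is thus at most

$$2q_J(n+1)\le2(K^{-1/2}+2^{-J})e^{3\kappa n}.$$

Since $K^{-1/2}+2^{-J}\le C(s/p)^c$ and $\log K\ge c\log(ep/s)$, this proves (c). Q.E.D.

*Comment 3:* For $s=1$ and $n\le c\sigma^2\mu^{-2}\log^2p$, every method has success probability $O(p^{-c})$ on some member of the family. Section II-A shows that the restriction $N\ge2$ cannot be removed.

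The two corollaries below combine the bounds. In both, assume $N\ge2$ and $b\ge512\mu^2N^2p$. Methods know $p,N,\mu,b$, and the worst case is over all losses and noises satisfying (i)–(iii).

**Corollary 1.** Let $s$ be an integer with $1\le s\le cp$. The least number of measurements that guarantees a grid point with squared error below $s$, with probability at least $3/4$, has order $b\mu^{-2}\log^2(p/s)$. Projected DSPSA attains this order.

*Proof.* Apply Theorem 1 with $\ell=16\log(ep/s)$ and Theorem 2 with $\sigma^2=b/4$. Q.E.D.

For small error probabilities we add restarts and a stopping test based on multiplicative weights [2].

**Corollary 2.** Let $0<\delta\le1/4$. Among methods that return $\theta^*$ with probability at least $1-\delta$ in all cases, the least worst-case expected number of measurements has order

$$b\mu^{-2}\,[\log^2p+\log(1/\delta)].$$

*Proof.* Take $\mu=1$. For the upper bound we construct a test of a candidate $v\in\Theta$. Let $\mathcal D$ be the set of signed coordinate vectors $d$ with $v+d\in\Theta$. Start with weights $\omega_0(d)=1/|\mathcal D|$, and put

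$$\Omega_t=\sum_d\omega_t(d),\qquad u_t=\Omega_t^{-1}\sum_d\omega_t(d)\,d.$$

At step $t$, form the estimate $\tilde g_t$ of (4) on a cube containing both $v$ and $v+u_t$. With $\lambda=1/(20b)$, set

$$\zeta_t(d)=\lambda(d^T\tilde g_t+1/4),\qquad\omega_{t+1}(d)=\omega_t(d)(1-\zeta_t(d)).$$

Then $|\zeta_t(d)|\le1/2$ and $E_t\zeta_t(d)^2\le3b\lambda^2=3\lambda/20$. After $T=\lceil160b\log(8p/\delta)\rceil$ steps, accept $v$ if $\Omega_T<1$.

If $v=\theta^*$, then $\bar g^Tu_t\ge0$ and $\|u_t\|_1\le1$. Hence $E_t\Omega_{t+1}\le(1-\lambda/8)\Omega_t$.

If $v\ne\theta^*$, let $\nu$ be the distribution on $\mathcal D$ with mean $(\theta^*-v)/\|\theta^*-v\|_1$. By (2), $E_t\sum_d\nu(d)\zeta_t(d)\le-5\lambda/8$. Put

$$\Pi_t=\prod_d\omega_t(d)^{-\nu(d)},$$

so that $\Pi_t\ge1/\Omega_t$ and $\Pi_0\le2p$. The arithmetic–geometric mean inequality and $(1-\zeta)^{-1}\le1+\zeta+2\zeta^2$ give $E_t\Pi_{t+1}\le(1-\lambda/8)\Pi_t$.

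In either case, Markov's inequality bounds the error probability of the test by $2p\,e^{-\lambda T/8}\le\delta/4$.

Now run DSPSA for $O(b\log^2p)$ iterations, enough to succeed with probability at least $1/2$. Test its output, and repeat until a candidate is accepted. Each round stops with conditional probability at least $1/4$, so the expected number of rounds is at most 4. The total error probability is at most $\delta$, and the expected cost is as stated.

For the lower bound, use Gaussian noise with $\sigma^2=b/4$, and suppose the expected cost is always at most $\bar n$. Stopping after $\lfloor4\bar n\rfloor$ measurements leaves success probability at least $1/2$. For $p$ above an absolute constant, Theorem 2 gives $\bar n\ge cb\log^2p$.

Next consider the losses $2\|x\|^2$ and $2(\|x\|^2-r(x_1))$. They satisfy (i) and (ii) by the coordinate calculations in the proof of Theorem 2(b). Their minimizers are distinct, and their values differ by at most 50. By [9, Lemma 1], the expected sum of the relative entropies of the measurements is at least the binary relative entropy between the two probabilities of any output event. Thus

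$$\bar n\,\frac{50^2}{2\sigma^2}\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac14\log\frac1\delta.$$

This supplies the second term and also covers bounded $p$. Q.E.D.

## V. Conclusion

Under the inner product condition with margin $\mu$ on a box, projected DSPSA identifies the minimizer at a fixed error probability with $O(b\mu^{-2}\log^2p)$ measurements. When $N\ge2$ and $b\ge512\mu^2N^2p$, no adaptive method has a smaller worst-case order. In the hard examples, one logarithm is the cost of locating a sparse set of coordinates, and the other counts the sets that must be located in succession.

Our constants are large and have not been optimized. Open questions include the range of $b$ between (1) and $512\mu^2N^2p$, gains that do not require $\mu$, and whether a single DSPSA run can attain the dependence on $\delta$ in Corollary 2.

## References

[1] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower Bounds for Non-Convex Stochastic Optimization," *Mathematical Programming*, vol. 199, 2023, pp. 165–214.

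[2] S. Arora, E. Hazan, and S. Kale, "The Multiplicative Weights Update Method: A Meta-Algorithm and Applications," *Theory of Computing*, vol. 8, 2012, pp. 121–164.

[3] H. Cheng, Y. Zheng, M. Molinaro, and A. Basu, "Sample Complexity of Stochastic Optimization with Integer Variables," arXiv:2605.07239, 2026.

[4] L. Ding and A. L. Wang, "Sharpness and Well-Conditioning of Nonsmooth Convex Formulations in Statistical Signal Recovery," arXiv:2307.06873, 2023.

[5] D. A. Freedman, "On Tail Probabilities for Martingales," *Annals of Probability*, vol. 3, 1975, pp. 100–118.

[6] S. D. Hill, L. Gerencsér, and Z. Vágó, "Stochastic Approximation on Discrete Sets Using Simultaneous Difference Approximations," *Proc. American Control Conference*, 2004, pp. 2795–2798.

[7] K. G. Jamieson, R. D. Nowak, and B. Recht, "Query Complexity of Derivative-Free Optimization," arXiv:1209.2434, 2012.

[8] A. Juditsky, A. Kulunchakov, and H. Tsyntseus, "Sparse Recovery by Reduced Variance Stochastic Approximation," *Information and Inference*, vol. 12, 2023.

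[9] E. Kaufmann, O. Cappé, and A. Garivier, "On the Complexity of Best-Arm Identification in Multi-Armed Bandit Models," *Journal of Machine Learning Research*, vol. 17, 2016, pp. 1–42.

[10] J. C. Spall, "Multivariate Stochastic Approximation Using a Simultaneous Perturbation Gradient Approximation," *IEEE Transactions on Automatic Control*, vol. 37, 1992, pp. 332–341.

[11] J. N. Tsitsiklis, "Asynchronous Stochastic Approximation and Q-Learning," *Machine Learning*, vol. 16, 1994, pp. 185–202.

[12] M. J. Wainwright, "Stochastic Approximation with Cone-Contractive Operators: Sharp $\ell_\infty$-Bounds for Q-Learning," arXiv:1905.06265, 2019.

[13] Q. Wang, *Optimization with Discrete Simultaneous Perturbation Stochastic Approximation Using Noisy Loss Function Measurements*, Ph.D. dissertation, Johns Hopkins University, 2013, arXiv:1311.0042.

[14] Q. Wang and J. C. Spall, "Discrete Simultaneous Perturbation Stochastic Approximation on Loss Function with Noisy Measurements," *Proc. American Control Conference*, 2011.

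[15] Q. Wang and J. C. Spall, "Rate of Convergence Analysis of Discrete Simultaneous Perturbation Stochastic Approximation Algorithm," *Proc. American Control Conference*, 2013.

[16] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, "Joint Lower Bounds for Zeroth-Order Nonconvex Optimization on Euclidean Balls," arXiv:2610.00275, 2026.

[17] H. Zhang, Z. Zheng, and J. Lavaei, "Gradient-Based Algorithms for Convex Discrete Optimization via Simulation," arXiv:2010.16250, 2020.

[18] H. Zhang, Z. Zheng, and J. Lavaei, "Stochastic Localization Methods for Convex Discrete Optimization via Simulation," arXiv:2012.02427, 2020.
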